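\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Systems of split variational inequalities]
{A short convergence proof for a system of split variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{MSC(2020): Primary: 47J25; Secondary: 47J20, 47H10.}

\begin{abstract}
We give a short proof of Kazmi's strong convergence theorem for a system of
split variational inequality problems in real Hilbert spaces. We factor the
iteration into maps whose $2\times2$ Lipschitz matrices can be read off, and
find that the conditions of the theorem concern the column sums of one matrix
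product. As printed, the theorem lacks a sign condition which its original
proof also needs, and we show by an example that it is false without this
condition. We prove it with the condition restored. The same argument gives
convergence under a weaker, spectral condition, which covers every case in
which the original proof is valid.
\end{abstract}

\maketitle

\section{\bf Introduction}

In what follows $H_1,\dots,H_4$ are nonzero real Hilbert spaces, all inner
products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$,
and $C_s\subseteq H_s$ is nonempty, closed and convex for $s=1,\dots,4$.

Given $h:H_1\to H_1$, the {\it variational inequality problem} asks for a
point $x\in C_1$ with
\begin{equation}\label{vip}
\langle h(x),\xi-x\rangle\ge0,\quad\forall \xi\in C_1.
\end{equation}
It goes back to Stampacchia \cite{stam} and Fichera \cite{fich}. Two of its
extensions concern us. Pang \cite{pang} treated equilibrium models as
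{\it systems} of such inequalities over a product of sets. Censor, Gibali and
Reich \cite{cgr} introduced the {\it split} problem, in which a bounded linear
operator must carry a solution of one inequality to a solution of another.

Kazmi \cite{kaz} combined the two. Let $F,G$ map $H_1\times H_2$ into
$H_1,H_2$ respectively, let $f,g$ map $H_3\times H_4$ into $H_3,H_4$
respectively, and let $A:H_1\to H_3$ and $B:H_2\to H_4$ be bounded and linear.
The {\it system of split variational inequality problems} (SSpVIP) asks for
$(x,y)\in C_1\times C_2$ with
\begin{equation}\label{sys1}
\langle F(x,y),\xi_1-x\rangle\ge0,\quad
\langle G(x,y),\xi_2-y\rangle\ge0,\quad
\forall (\xi_1,\xi_2)\in C_1\times C_2,
\end{equation}
whose image $(u,v)=(Ax,By)$ lies in $C_3\times C_4$ and satisfies
\begin{equation}\label{sys2}
\langle f(u,v),\xi_3-u\rangle\ge0,\quad
\langle g(u,v),\xi_4-v\rangle\ge0,\quad
\forall (\xi_3,\xi_4)\in C_3\times C_4.
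\end{equation}

The main result of \cite{kaz}, Theorem 3.1 there, asserts that a projection
algorithm converges strongly to the solution. Its proof derives six estimates,
substitutes them into two coupled recursions, and adds and regroups these. It
extends the argument for a single split problem in \cite{kaz2}, and the same
scheme is followed for a related system in \cite{kf}.

Our proof needs neither the recursions nor the regrouping. We write one step
of the algorithm in terms of a single map $T$, built from its constituents by
sums and compositions. Lipschitz matrices add and multiply under these
operations, so one projection estimate gives a matrix for $T$ by inspection.
The constants in Kazmi's theorem then appear in its column sums.

We do not prove the statement exactly as printed, because it is false
(Example \ref{ex}). In the notation of Section 3, its conditions give
$\theta_i<|q_i-\rho p_i|$, whereas the proof in \cite{kaz} uses them as if they
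gave $\theta_i<q_i-\rho p_i$. Theorem \ref{main} is the printed statement with
the missing sign restored and no other change in its hypotheses. Corollary
\ref{spec} goes further, and contains every case that the original argument
establishes (Remark \ref{cover}). We refer throughout to the arXiv text
\cite{kaz}; we have not seen the journal article \cite{kazj}.

The tools are not new. Contraction in the norm $\|x\|+\|y\|$ is also the
mechanism in \cite{kaz}, and the two elementary Hilbert space inequalities
that we use are standard and occur there. Vector-valued norms and Lipschitz
matrices are due to Perov \cite{per}; see Precup \cite{pre}, and
\cite{ck,qwc} for recent uses. Maps of the form $I+\gamma K^*(U-I)K$ occur in
\cite{cgr} and are studied as Landweber transforms in \cite{crz}. Our
contribution is the shorter argument that results from combining these ideas,
together with the correction of the statement.

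\section{\bf Iterative Algorithms}

We use two standard facts about the metric projection $P_{C_s}$ of $H_s$ onto
$C_s$. It is nonexpansive, and for any $\rho>0$ a point $x$ solves \eqref{vip}
if and only if $x=P_{C_1}(x-\rho h(x))$.

Fix $\rho,\lambda,\gamma>0$ and define
\begin{align*}
S(x,y)&=\big(P_{C_1}(x-\rho F(x,y)),\ P_{C_2}(y-\rho G(x,y))\big),\\
U(u,v)&=\big(P_{C_3}(u-\lambda f(u,v)),\ P_{C_4}(v-\lambda g(u,v))\big),\\
K(x,y)&=(Ax,By),\qquad K^*(u,v)=(A^*u,B^*v).
\end{align*}
Thus $z=(x,y)$ solves SSpVIP \eqref{sys1}--\eqref{sys2} if and only if $Sz=z$
and $UKz=Kz$.

Let $\{t_n\}\subseteq(0,1)$ satisfy $\sum_n t_n=\infty$. The following is
Algorithm 1 of \cite{kaz}, written in pairs. (There $t_n$ is called
$\alpha_n$.)

\begin{alg}\label{alg}
Choose $z_0=(x_0,y_0)\in C_1\times C_2$. For $n\ge0$, obtain
$z_{n+1}=(x_{n+1},y_{n+1})$ from
\begin{gather*}
(a_n,d_n)=Sz_n,\qquad (b_n,l_n)=UK(a_n,d_n),\\
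z_{n+1}=(1-t_n)z_n+t_n\big[(a_n,d_n)+\gamma K^*\big((b_n,l_n)-K(a_n,d_n)\big)\big].
\end{gather*}
\end{alg}

Equivalently, $z_{n+1}=(1-t_n)z_n+t_nTz_n$, where
\begin{equation}\label{T}
T=\big[(I-\gamma K^*K)+\gamma K^*UK\big]S .
\end{equation}
Every solution of the SSpVIP is a fixed point of $T$.

\begin{defn}
Let $\alpha,\beta,\epsilon>0$. We call $F$ {\it $\alpha$-strongly monotone in
the first argument} if
$$\langle F(x,y)-F(x',y),x-x'\rangle\ge\alpha\|x-x'\|^2$$
for all $x,x',y$, and {\it $(\beta,\epsilon)$-Lipschitz continuous} if
$$\|F(x,y)-F(x',y')\|\le\beta\|x-x'\|+\epsilon\|y-y'\|$$
for all $x,x',y,y'$. The same terms apply to $G,f,g$, and strong monotonicity
in the second argument is defined symmetrically.
\end{defn}

\begin{defn}
For a pair $z=(x,y)$ let $|z|$ be the column vector with entries $\|x\|$ and
$\|y\|$. Vectors and matrices are compared entrywise. A nonnegative $2\times2$
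matrix $Q$ is a {\it Lipschitz matrix} for a map $\Phi$ from pairs to pairs if
$$|\Phi z-\Phi z'|\le Q\,|z-z'|\quad\text{for all }z,z'.$$
\end{defn}

If $\Phi_1,\Phi_2$ have Lipschitz matrices $Q_1,Q_2$, then
$\Phi_1+\gamma\Phi_2$ has $Q_1+\gamma Q_2$, by the triangle inequality.
Likewise $\Phi_1\Phi_2$ has $Q_1Q_2$, because multiplication by $Q_1$
preserves order.

\section{\bf Results}

The mappings are subject to the following assumptions from \cite{kaz}.

\medskip
\noindent{\bf (H)} $F$ and $f$ are strongly monotone in the first argument,
with constants $\alpha_1$ and $\sigma_1$. $G$ and $g$ are strongly monotone in
the second argument, with constants $\alpha_2$ and $\sigma_2$. The mappings
$F,G,f,g$ are Lipschitz continuous with constants $(\beta_1,\epsilon_1)$,
$(\epsilon_2,\beta_2)$, $(\mu_1,\nu_1)$, $(\nu_2,\mu_2)$ respectively.
\medskip

For $\{i,j\}=\{1,2\}$ put
\begin{gather*}
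\theta_i=\sqrt{1-2\rho\alpha_i+\rho^2\beta_i^2},\qquad
\theta_{i+2}=\sqrt{1-2\lambda\sigma_i+\lambda^2\mu_i^2},\qquad
\delta_i=1+2\theta_{i+2},\\
q_i=\frac1{\delta_i+2\lambda\nu_j},\qquad
p_i=\frac{(\delta_j+2\lambda\nu_i)\epsilon_j}{\delta_i+2\lambda\nu_j}
=\frac{\epsilon_jq_i}{q_j}.
\end{gather*}
The square roots are real, since $\alpha_i\le\beta_i$ and $\sigma_i\le\mu_i$
by the Cauchy--Schwarz inequality.

\begin{thm}\label{main}
Assume {\rm(H)} and let $z^*$ solve SSpVIP \eqref{sys1}--\eqref{sys2}. Suppose
that $\gamma\|A\|^2<2$, $\gamma\|B\|^2<2$, and that for $i=1,2$
\begin{equation}\label{cond}
\begin{gathered}
\beta_i>p_i,\qquad q_i<1,\qquad
\alpha_i>p_iq_i+\sqrt{(\beta_i^2-p_i^2)(1-q_i^2)},\qquad
|\rho-L_i|<\Delta_i,\\
L_i=\frac{\alpha_i-p_iq_i}{\beta_i^2-p_i^2},\qquad
\Delta_i=\frac{\sqrt{(\alpha_i-p_iq_i)^2-(\beta_i^2-p_i^2)(1-q_i^2)}}
{\beta_i^2-p_i^2},
\end{gathered}
\end{equation}
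and
\begin{equation}\label{sign}
\rho p_i\le q_i .
\end{equation}
Then the sequence $\{z_n\}$ of Algorithm \ref{alg} converges strongly to $z^*$.
\end{thm}

Here \eqref{sign} is the only hypothesis that is not in
\cite[Theorem 3.1]{kaz}.

\begin{proof}
With $d=F(x,y)-F(x',y)$, assumption (H) gives
$$\|x-x'-\rho d\|^2=\|x-x'\|^2-2\rho\langle d,x-x'\rangle+\rho^2\|d\|^2
\le\theta_1^2\|x-x'\|^2 .$$
As $P_{C_1}$ is nonexpansive, the first component of $S$ is therefore
$\theta_1$-Lipschitz in $x$, and it is $\rho\epsilon_1$-Lipschitz in $y$. The
other components of $S$ and $U$ have the same form. So $S$, $U$, and both $K$
and $K^*$, have the respective Lipschitz matrices
$$M=\begin{pmatrix}\theta_1&\rho\epsilon_1\\ \rho\epsilon_2&\theta_2\end{pmatrix},\qquad
N=\begin{pmatrix}\theta_3&\lambda\nu_1\\ \lambda\nu_2&\theta_4\end{pmatrix},\qquad
D=\begin{pmatrix}\|A\|&0\\0&\|B\|\end{pmatrix}.$$
The operators $I-\gamma A^*A$ and $I-\gamma B^*B$ are self-adjoint with
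spectrum in $[-1,1]$, so $I-\gamma K^*K$ has Lipschitz matrix $I$. By
\eqref{T}, $T$ has Lipschitz matrix
\begin{equation}\label{W}
W=(I+\gamma DND)M\le(I+2N)M .
\end{equation}

The column sums of $I+2N$ are $1/q_1$ and $1/q_2$. Hence those of $(I+2N)M$
are
$$k_i=\frac{\theta_i}{q_i}+\frac{\rho\epsilon_j}{q_j}
=\frac{\theta_i+\rho p_i}{q_i},\qquad i=1,2.$$
Expanding both sides in powers of $\rho$ shows that
\begin{equation}\label{id}
(q_i-\rho p_i)^2-\theta_i^2
=(\beta_i^2-p_i^2)\big(\Delta_i^2-(\rho-L_i)^2\big).
\end{equation}
This is positive by \eqref{cond}, so \eqref{sign} yields
$\theta_i<q_i-\rho p_i$. Thus $k=\max\{k_1,k_2\}<1$, and $T$ is a
$k$-contraction for the norm $\|z\|_\star=(1,1)|z|=\|x\|+\|y\|$.

Since $Tz^*=z^*$,
\begin{equation}\label{end}
\|z_{n+1}-z^*\|_\star\le(1-t_n+t_nk)\|z_n-z^*\|_\star
\le e^{-(1-k)t_n}\|z_n-z^*\|_\star ,
\end{equation}
and $\sum_n t_n=\infty$ gives $z_n\to z^*$.
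\end{proof}

By continuity of $S$, $U$ and $K$, we also have $(a_n,d_n)\to z^*$ and
$(b_n,l_n)\to Kz^*$.

The next example shows that \eqref{sign} cannot be omitted. In this family it
is exactly the dividing line between convergence for all admissible $\gamma$
and failure for some.

\begin{exm}\label{ex}
Take $H_s=C_s=\mathbb R$, $A=B=I$, $\rho=1$, $\lambda=\frac43$,
$0<\epsilon<1$ with $\epsilon\ne\frac13$, and
\begin{align*}
F(x,y)&=x+\epsilon y,& G(x,y)&=y+\epsilon x,\\
f(u,v)&=u+\tfrac12v,& g(u,v)&=v+\tfrac12u .
\end{align*}
The only solution of the SSpVIP is $(0,0)$. Assumption (H) holds with
$\alpha_i=\beta_i=\sigma_i=\mu_i=1$, $\epsilon_i=\epsilon$ and
$\nu_i=\frac12$. Hence
$$\theta_i=0,\qquad\theta_{i+2}=\tfrac13,\qquad q_i=\tfrac13,\qquad
p_i=\epsilon .$$
Since $(1-p_iq_i)^2-(1-p_i^2)(1-q_i^2)=(\epsilon-\frac13)^2>0$, the first
three inequalities of \eqref{cond} hold, and the fourth follows from
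\eqref{id}. So all the hypotheses printed in \cite[Theorem 3.1]{kaz} are
satisfied for every $\gamma\in(0,2)$.

If $\epsilon<\frac13$, then \eqref{sign} holds and the algorithm converges. If
$\epsilon>\frac13$, choose $\gamma=(1+\epsilon)/(2\epsilon)\in(0,2)$. Since
$S(1,1)=(-\epsilon,-\epsilon)$ and
$U(-\epsilon,-\epsilon)=(\epsilon,\epsilon)$, we get
$$T(1,1)=(-\epsilon+2\gamma\epsilon)(1,1)=(1,1).$$
Starting from $z_0=(1,1)$, the algorithm therefore stays at $(1,1)$ for every
choice of $\{t_n\}$, and does not approach the solution. For a numerical
instance take $\epsilon=\frac12$ and $\gamma=\frac32$; then
$L_i=\frac{10}9$ and $\Delta_i=\frac29$.
\end{exm}

We turn to two consequences of the proof. Conditions \eqref{cond} and
\eqref{sign} served only to bound the column sums of $W$, and these can be
replaced by its spectral radius $r(W)$. The change of norm that does this is
classical; see \cite[Theorem 2.6]{ck}.

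\begin{cor}\label{spec}
Theorem \ref{main} remains true if \eqref{cond} and \eqref{sign} are replaced
by the single condition $r(W)<1$, where $W=(I+\gamma DND)M$.
\end{cor}

\begin{proof}
The row vector $\omega=(1,1)\sum_{m\ge0}W^m$ satisfies $\omega\ge(1,1)$ and
$\omega W=\omega-(1,1)\le k\omega$, where $k=1-1/\max\{\omega_1,\omega_2\}<1$.
So $T$ is a $k$-contraction for the norm $\|z\|_\star=\omega|z|$, and
\eqref{end} applies.
\end{proof}

The second consequence concerns the system \eqref{sys1} alone; compare
\cite[Corollary 3.2]{kaz}.

\begin{cor}
Let $F,G$ be as in {\rm(H)} and let $z^*\in C_1\times C_2$ solve \eqref{sys1}.
If $\epsilon_i<\alpha_i$ and
$0<\rho<2(\alpha_i-\epsilon_i)/(\beta_i^2-\epsilon_i^2)$ for $i=1,2$, then the
iteration $z_{n+1}=(1-t_n)z_n+t_nSz_n$ converges strongly to $z^*$.
\end{cor}

\begin{proof}
We have $\rho\epsilon_i<2\epsilon_i/(\beta_i+\epsilon_i)<1$ and
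$$(1-\rho\epsilon_i)^2-\theta_i^2
=\rho\big(2(\alpha_i-\epsilon_i)-\rho(\beta_i^2-\epsilon_i^2)\big)>0.$$
So the row sums $\theta_i+\rho\epsilon_i$ of $M$ are less than $1$, and $S$ is
a contraction for the norm $\max\{\|x\|,\|y\|\}$. As $Sz^*=z^*$, the estimate
\eqref{end} applies with this norm.
\end{proof}

\begin{rem}\label{cover}
The argument in \cite{kaz} reaches its conclusion only when the two numbers
$$(\delta_i+2\lambda\nu_j)\theta_i+\rho\epsilon_j(\delta_j+2\lambda\nu_i),
\qquad\{i,j\}=\{1,2\},$$
which appear after (3.13) there, are less than $1$. With $\delta_i$ as in the
statement of the theorem these are our $k_i$, and $k_i<1$ forces \eqref{sign}.
Inside that proof $\delta_1$ and $\delta_2$ are given the smaller values
$1+\gamma\|A\|^2\theta_3$ and $1+\gamma\|B\|^2\theta_4$. Even then the two
numbers dominate the column sums of $W$, because $\gamma\|A\|\|B\|<2$, and so
their maximum is at least $r(W)$. On either reading, Corollary \ref{spec}
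applies whenever the original argument does.
\end{rem}

\end{document}
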